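# Optimal Prediction with Variable Length Markov Chains for Arbitrary Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction of the next symbol of a categorical time series, with the best variable length Markov chain (VLMC) as the benchmark. We give a predictive context algorithm which needs no cut-off and takes $O(n\log n)$ operations. For the logarithmic and the quadratic loss it satisfies an oracle inequality with leading constant one, and stationarity is the only assumption. The variance term is an effective dimension of the tree. It charges each state at most the logarithm of the overdispersion of its count, where earlier bounds charge $\log n$. Lower bounds show that this is the right measure of complexity. We also answer questions of Bühlmann (2000) about competing schemes. The non-predictive context algorithm can lose a factor $\log n$ even with its best cut-off, and plain minimization of the predictive loss over all trees has a risk which does not tend to zero.

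*Key words and phrases.* Context tree weighting, effective dimension, final prediction error, Kullback-Leibler information, misspecification, oracle inequality, power prior, predictive model selection.

*Short title:* Optimal prediction with context trees

## 1 Introduction

We study prediction by variable length Markov chains (VLMC), in which the number of relevant past symbols depends on the symbols themselves. The states form a context tree. The standard fitting method is the context algorithm of Rissanen (1983), see also Bühlmann and Wyner (1999). Bühlmann (2000) argued that a tree should be chosen for its risk rather than for being true, and he raised two problems. We state them here without assuming that any VLMC is correct.

**Problem 1.** Which quantity measures the cost of fitting a given tree to dependent data, and can it be estimated?

**Problem 2.** Is there a fast algorithm whose risk is that of the best among all trees?

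Bühlmann expanded the risk of a fixed tree for data from a fixed VLMC with positive transition probabilities, and proposed a bootstrap choice of the cut-off in the context algorithm. He closed by asking what optimality is achieved by predictive versions of the algorithm, such as that of Bunton (1997), and how they compare with the tuned non-predictive version.

For Problem 2 we construct a predictive algorithm whose excess risk for the next symbol satisfies
$$R_n\le\min_\tau\Big\{B(\tau)+C\,\frac{D_m(\tau)+|\tau|}{n}\Big\},\qquad m=\lfloor n/3\rfloor, \tag{1.1}$$
for every stationary process and every $n\ge3$. Here $B(\tau)$ is the bias of the tree $\tau$, $|\tau|$ is its number of states, and $C$ is an absolute constant. The minimum is over all trees of depth at most $m$. No mixing, ergodicity, continuity or positivity is required.

The effective dimension $D_m(\tau)$ is our answer to Problem 1. It adds up, over the states, the expected increase of the logarithm of their counts when the sample is doubled. It has an unbiased estimator. It is $O(|\tau|)$ under weak dependence, and it grows at most logarithmically with the overdispersion of the counts. It also gives a minimax lower bound, for every process of contexts and every tree. Both problems are thereby solved up to constant factors in the variance term and the sample size, for the logarithmic and the quadratic loss.

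Earlier oracle inequalities for context trees carry a logarithm of the sample size. Garivier and Lerasle (2011) treat BIC-type penalties under a concentration condition, which they verify for mixing processes. Belloni and Oliveira (2017) treat the supremum loss under continuity and $\beta$-mixing. The closest result without such conditions comes from data compression. Context tree weighting (Willems et al., 1995), combined with the reduction of Han et al. (2023, 2024), gives (1.1) with $|\tau|\log n$ in place of $D_m(\tau)$, even for independent data. Han et al. (2023) show that this logarithm is needed for the worst Markov chains. They remove it for reversible first order chains with a large enough spectral gap, the model being known and correct. For exchangeable data, sample splitting gives bounds without the logarithm (Catoni, 2004). Inequality (1.1) contains the compression bound up to the constant, and it removes the logarithm under weak dependence, although the tree is unknown and every tree may be wrong.

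Most parts of our algorithm are borrowed. The recursion is that of Willems et al. (1995), and exponential weighting for the quadratic loss is described in Vovk (2001). Random sample sizes are used by Yang and Barron (1999) and, for stationary data, by Han et al. (2023). Scoring a model after a training block underlies partial Bayes factors (O'Hagan, 1995). Discounting that block gives the power prior of Ibrahim and Chen (2000), and Reznik (2026) mixes over discounts in adaptive coding.

The new ingredient is a deterministic inequality, Lemma 7.1. It bounds the regret on a block by an explicit function of the counts plus the *difference* of the likelihood ratio statistics of two adjacent blocks. Without mixing, each statistic can be of order $n$. Stationarity makes their expectations cancel, so no concentration of the counts is needed.

Section 2 fixes the notation, and section 3 introduces the risks and the effective dimension. Section 4 contains the algorithm, the oracle inequality and the lower bounds. Section 5 examines the two schemes which Bühlmann asked to compare. We conclude in section 6, and the proofs are in section 7.

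## 2 Variable length Markov chains

Throughout, $(X_t)_{t\in\mathbb Z}$ is stationary with values in $\mathcal X=\{0,\dots,a-1\}$, $a\ge2$. Words are written with the most recent symbol first. Time $t$ *has context* $w$ if $(X_{t-1},\dots,X_{t-|w|})=w$. The children of $w$ are the words $wy$, $y\in\mathcal X$, and the root is the empty word $\emptyset$.

**Definition 2.1** *A context tree $\tau$ is the set of terminal nodes of a finite rooted tree of words in which every internal node has all $a$ children. We write $\tau(t)$ for the element of $\tau$ which is a context of time $t$, and $\mathcal T_m$ for the set of trees of depth at most $m$. The process is a VLMC with tree $\tau$ if the law of $X_t$ given its past depends only on $\tau(t)$.*

Bühlmann (2000) also allows incomplete trees. Completing such a tree does not increase its bias, and multiplies the number of states by at most $a-1$.

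### 2.1 The context algorithm

Let $N(xw)$ be the number of times $|w|<t\le n$ with context $w$ and $X_t=x$. Put $N(w)=\sum_xN(xw)$, $\hat P(x|w)=N(xw)/N(w)$, and
$$\Delta_{wy}=N(wy)\sum_x\hat P(x|wy)\log\frac{\hat P(x|wy)}{\hat P(x|w)}.$$
The context algorithm with cut-off $K$ retains the root, all words $w$ with $N(w)\ge2$ and $\Delta_w\ge K$, and their ancestors. It predicts from $\hat P(\cdot|w)$, where $w$ is the longest retained context of time $n+1$. We denote this forecast by $\varphi_K$.

## 3 Risk functions and effective dimension

### 3.1 Final prediction error

We treat two losses together. Each comes with a set $\Theta$ of forecasts, its dimension $d$, and a learning rate $\eta$.

- *Logarithmic loss.* $\Theta$ is the set of probability vectors on $\mathcal X$, $L(x,\theta)=-\log\theta(x)$, $d=a-1$ and $\eta=1$.
- *Quadratic loss.* $\Theta=[0,1]$, $L(x,\theta)=(z(x)-\theta)^2$ with $z(x)=x/(a-1)$, $d=1$, and $\eta\in(0,1/2]$ is fixed.

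Let $\theta_t^*$ be the best forecast of $X_t$ given the infinite past, and let $\bar\theta_w$ be the best forecast given only the context $w$. These are conditional laws for the first loss, and conditional means of $z(X_t)$ for the second. Define
$$S=\mathbb E L(X_1,\theta_1^*),\qquad B(\tau)=\mathbb E L(X_1,\bar\theta_{\tau(1)})-S.$$
The excess risk of a forecast $\varphi$, which may be randomized, is
$$R_n(\varphi)=\mathbb E L(X_{n+1},\varphi(X_1,\dots,X_n))-S.$$
For the logarithmic loss, this is the expected Kullback-Leibler information between the true and the estimated conditional law.

We predict the continuation of the observed path, whereas Bühlmann (2000) evaluates the fitted VLMC on an independent path. The terms $S$ and $B(\tau)$ are the same for both risks. The second risk is not suited to arbitrary stationary processes. For a mixture of two i.i.d. laws on disjoint sets of symbols, a VLMC fitted to one path carries no information about the other component.

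### 3.2 Effective dimension

Let $N_m(w)$ be the number of times $1\le t\le m$ with context $w$, and put
$$\Lambda(s)=\sum_{i=1}^d\log(1+s/i),\qquad \delta(U,V)=2\Lambda(U+V)-\Lambda(U)-\Lambda(V).$$

**Definition 3.1** *The effective dimension of $\tau$ at sample size $m$ is*
$$D_m(\tau)=\sum_{w\in\tau}\mathbb E\big[\Lambda(N_{2m}(w))-\Lambda(N_m(w))\big].$$

If $U_w$ and $V_w$ are the counts of $w$ in two adjacent blocks of length $m$, stationarity gives
$$D_m(\tau)=\frac12\,\mathbb E\sum_{w\in\tau}\delta(U_w,V_w). \tag{3.1}$$
Dropping the expectation yields an unbiased estimator. Let $\gamma_m(w)=\operatorname{Var}N_m(w)/\mathbb EN_m(w)$ be the overdispersion of the count, with $0/0=0$.

**Proposition 3.1** *For every stationary process, every $\tau$ and every $m\ge1$:*

*(i) $D_m(\tau)\le d|\tau|\log(1+m/|\tau|)$;*

*(ii) $D_m(\tau)\le d\sum_{w\in\tau}\log(2+2\gamma_m(w))$;*

*(iii) $D_m(\tau)\le dm\,\mathbb E\big[1/(1+N_m(\tau(m+1)))\big]$;*

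*(iv) $D_m(\tau)\ge\frac{\log2}{2}\sum_{w\in\tau}\mathbb P[N_{2m}(w)>0]$.*

By (iv), the term $|\tau|$ in (1.1) is absorbed by $D_m(\tau)$ unless most states are unlikely to be observed.

## 4 A predictive context algorithm

Let $n\ge3$ and $m=\lfloor n/3\rfloor$. For $r\in[0,\infty)^{\mathcal X}$ put
$$|r|=\sum_xr_x,\qquad L(r,\theta)=\sum_xr_xL(x,\theta),\qquad Z(r)=\int_\Theta e^{-\eta L(r,\theta)}\,d\theta .$$
The discounts are the elements of $A=\{2^{-k}:0\le k\le\lceil\log_2(8m)\rceil\}$. They receive probabilities $\nu(\alpha)$ proportional to $\alpha$, so that $\nu(\alpha)\ge\alpha/2$. For count vectors $u$ and $v$ define
$$G(u,v)=\sum_{\alpha\in A}\nu(\alpha)\,\frac{Z(\alpha u+v)}{Z(\alpha u)}. \tag{4.1}$$
For the logarithmic loss, $-\log\{Z(\alpha u+v)/Z(\alpha u)\}$ is the accumulated predictive loss of Laplace's add-one rule on a string with counts $v$, when the rule starts from the counts $\alpha u$.

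**Step 1** Draw $J$ uniformly from $\{0,\dots,m-1\}$. Keep the last $2m+J$ observations and renumber them $1,\dots,2m+J$. Times $1,\dots,m$ only supply contexts. Times $m+1,\dots,2m$ form the training block, and the remaining $J$ times form the scoring block.

**Step 2** For $|w|\le m$, let $u_w$ and $v_w$ be the count vectors of the symbols which occur with context $w$ in the training and the scoring block, respectively. Put $G_w=G(u_w,v_w)$.

**Step 3** Set $Q_w=G_w$ for $|w|=m$, and
$$Q_w=\tfrac12G_w+\tfrac12\prod_{y\in\mathcal X}Q_{wy}\qquad\text{for }|w|<m.$$

**Step 4** Draw a VLMC, starting from the root. Declare $w$ terminal with probability $G_w/(2Q_w)$, or with probability one if $|w|=m$. Otherwise continue independently with its children. At a terminal $w$, draw $\alpha$ with probability proportional to its term in (4.1). Then draw $\theta_w$ from the density $e^{-\eta L(\alpha u_w+v_w,\theta)}/Z(\alpha u_w+v_w)$.

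The *selected forecast* $\tilde\varphi$ is $\theta_w$, for the terminal $w$ which is a context of the time to be predicted. The *weighted forecast* $\hat\varphi$ is the conditional mean of $\tilde\varphi$ given the data and $J$.

A word with $u_w=v_w=0$ has $Q_w=1$, and declaring it terminal does not change the law of $\tilde\varphi$. The other words lie in the suffix tree of the reversed data, which has $O(n)$ branching nodes. Along a stretch of $j$ non-branching nodes $G_w$ is constant, and the recursion collapses to $Q\mapsto(1-2^{-j})G_w+2^{-j}Q$, cf. Willems (1998). Both forecasts therefore take $O(an\log n)$ arithmetic operations and evaluations of standard special functions.

**Theorem 4.1** *Let $(X_t)$ be any stationary process on $\mathcal X$ and let $n\ge3$. For both losses,*
$$R_n(\hat\varphi)\le\min_{\tau\in\mathcal T_m}\Big\{B(\tau)+\frac{8D_m(\tau)+7|\tau|}{\eta m}\Big\}. \tag{4.2}$$
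*For the quadratic loss, $R_n(\tilde\varphi)$ is at most $(1-\eta)^{-1}$ times the right-hand side.*

A tree deeper than $m$ has more than $(a-1)m$ states, and its bound would exceed the loss of a constant guess. The depth restriction thus excludes nothing of interest. By convexity, (4.2) also holds for the non-random forecast obtained by averaging $\hat\varphi$ over $J$.

**Corollary 4.1** *Suppose that $\max_x\mathbb P[X_1=x\mid X_0,X_{-1},\dots]\le1-\varepsilon$ almost surely, where $\varepsilon>0$, and that the $\phi$-mixing coefficients have a finite sum $\Phi$. Then*
$$R_n(\hat\varphi)\le\min_{\tau\in\mathcal T_m}\Big\{B(\tau)+\frac{|\tau|}{\eta m}\big(7+8d\log(4+4/\varepsilon+4\Phi)\big)\Big\}.$$

**Remark 4.1.** The algorithm does not use $\varepsilon$ or $\Phi$, and the memory may be infinite. If in addition $B(\mathcal X^k)=O(a^{-\beta k})$ for some unknown $\beta>0$, the corollary gives $R_n(\hat\varphi)=O(n^{-\beta/(1+\beta)})$.

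**Remark 4.2.** Maximum likelihood does not attain the constant one in (4.2), even for the root tree. Let runs of $h$ zeros and $h$ ones alternate, with a uniform phase, and let $n=3h/2$. For the quadratic loss, $S=0$ and the root tree has bias $1/4$. The covariance of $X_{n+1}$ with the sample mean tends to $-1/24$, so the sample mean has risk at least $1/3-o(1)$. The bound (4.2) for the root tree is $1/4+O(1/n)$.

**Remark 4.3.** For the logarithmic loss, compute $Q_\emptyset$ from $X_1,\dots,X_{3m}$ with a scoring block of full length $m$. By (7.6) below, $-m^{-1}\log Q_\emptyset$ is exactly unbiased for $S+R_n(\hat\varphi)$. The overall risk, including the effect of searching over trees, can thus be estimated without resampling.

### 4.1 Lower bounds

We first separate the process which generates the contexts from the symbols to be predicted. Fix $(X_t)$ and $\tau$. Given $(X_t)$, let $Y_t\in\mathcal X$ be independent with laws $p_{\tau(t)}$. Denote by $R_n^*$ the minimax excess risk, over all $(p_w)_{w\in\tau}$, for predicting $Y_{n+1}$ from $(X_t,Y_t)_{1\le t\le n}$.

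**Theorem 4.2** *For every stationary $(X_t)$, every $\tau\in\mathcal T_m$ and both losses,*
$$\frac{D_n(\tau)}{12\,d\,n}\le R_n^*\le\frac{8D_m(\tau)+7|\tau|}{\eta m}.$$
*The lower bound holds even if $\tau$ and the law of $(X_t)$ are known. The upper bound is attained without knowing either.*

The effective dimension is also unavoidable within the class of VLMC's, over the range from $|\tau|$ to about $|\tau|\log(n/|\tau|)$. The construction uses an idle state, as in Han et al. (2023).

**Theorem 4.3** *Let $a=3$. There are absolute constants $c,C>0$ with the following property. For all integers $k\ge1$, $\gamma\ge2$ and $n\ge(k+2)2^k\gamma$, there are a tree $\tau\in\mathcal T_m$ with $2^{k+2}+1$ states and a family $\mathcal P$ of stationary VLMC's with tree $\tau$ such that, for both losses,*
$$\sup_{\mathcal P}D_m(\tau)\le C|\tau|\log\gamma,\qquad \inf_\varphi\sup_{\mathcal P}R_n(\varphi)\ge c\,\frac{|\tau|\log\gamma}{n}.$$

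## 5 Two examples

### 5.1 The optimally tuned context algorithm

No choice of cut-off gives the non-predictive algorithm an inequality like (4.2).

**Theorem 5.1** *Let $a=4$, and use the quadratic loss with $\eta=1/2$. There are $c,C>0$ such that, for every large $n$, some first order Markov chain with positive transition probabilities satisfies*
$$R_n(\hat\varphi)\le R_n(\tilde\varphi)\le\frac Cn,\qquad \inf_KR_n(\varphi_K)\ge c\,\frac{\log n}{n}.$$
*The lower bound also holds when $\varphi_K$ is evaluated on an independent path.*

The cut-off must be of order $\log n$ to suppress noise deep in the tree. It then also removes a rare but informative state.

### 5.2 Plain minimization of the predictive loss

The global predictive scheme discussed by Bühlmann (2000) minimizes the accumulated predictive loss over all trees, with no cut-off. We analyze this principle with Laplace's rule, and do not model the further devices in the implementation of Bunton (1997).

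Let $a=2$ and use the logarithmic loss. To avoid boundary conventions, let the contexts of the times $1,\dots,n$ be read from the infinite past. Let $\mathrm{PL}(w)$ be the accumulated loss of Laplace's rule on the symbols with context $w$. Take the smallest tree which minimizes $\sum_{w\in\tau}\mathrm{PL}(w)$, and let $\varphi_{\rm PL}$ be Laplace's forecast in its current state.

**Theorem 5.2** *For independent fair coin tosses, $\liminf_{n\to\infty}R_n(\varphi_{\rm PL})>0$.*

For this source, Csiszár and Shields (2000) showed that the related Bayesian estimator of the Markov order diverges. Csiszár and Talata (2006) obtain consistency for trees by restricting the depth to $o(\log n)$. Theorem 5.2 shows that without such a restriction the forecasts themselves fail.

## 6 Conclusions

A predictive context algorithm attains the best trade-off between bias and effective dimension for every stationary process. Dependence enters the variance term only through the fluctuation of the logarithms of the context counts. This gives the predictive approach a guarantee which no cut-off can give to the non-predictive algorithm. Plain minimization of the predictive loss does not share it.

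We have not optimized the constants, and we have not treated the zero-one loss. Our upper bounds concern the continuation of the observed path. We make no corresponding claim for a fitted tree evaluated on an independent path.

## 7 Proofs

**Proof of Proposition 3.1.** For a given $w$ write $U=N_m(w)$ and $V=N_{2m}(w)-N_m(w)$.

(i) We have
$$\Lambda(U+V)-\Lambda(U)\le d\log\Big(1+\frac V{U+1}\Big)\le d\log(1+V). \tag{7.1}$$
The counts $V$ sum to $m$ over $\tau$, so the claim follows by concavity.

(ii) Let $y=i+U\ge1$ and $y_0=\mathbb Ey$. The identity
$$\frac1y=\frac1{y_0}-\frac{y-y_0}{y_0^2}+\frac{(y-y_0)^2}{yy_0^2}$$
gives $\mathbb E[1/y]\le(1+\gamma_m(w))/y_0$. By Jensen's inequality,
$$\mathbb E\log\frac{y+V}{y}\le\log(2y_0)+\log\mathbb E[1/y]\le\log(2+2\gamma_m(w)).$$
Sum over $i$ and $w$.

(iii) Since $\Lambda(N+1)-\Lambda(N)\le d/(N+1)$, telescoping gives
$$D_m(\tau)\le\sum_{j=m}^{2m-1}\mathbb E\,\frac{d}{1+N_j(\tau(j+1))}.$$
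Counting only the last $m$ of the $j$ times can only decrease the count. By stationarity, the reduced count has the law of $N_m(\tau(m+1))$.

(iv) If $U+V\ge1$, then $(U+V+1)^2\ge2(U+1)(V+1)$, and so $\delta(U,V)\ge\log2$. Apply (3.1). □

Put $L^*(r)=\min_\theta L(r,\theta)$ and $W(r,\theta)=L(r,\theta)-L^*(r)$. For the logarithmic loss, $W$ is the log-likelihood ratio statistic. The next lemma is the main step.

**Lemma 7.1** *Let $u,v$ be count vectors with totals $U,V$, and let $p\in\Theta$ satisfy $L(u+v,p)<\infty$. Then*
$$-\frac1\eta\log G(u,v)\le L(v,p)+\frac{W(u,p)-W(v,p)}4+\frac{4\delta(U,V)+\log128}{\eta}.$$

**Proof.** If $V=0$, the left-hand side is zero and the right-hand side is positive. Let $V\ge1$, $\mu=\min(U,V)$ and $\delta=\delta(U,V)$. Then $\delta=\sum_{i=1}^d\delta_i$, where
$$\delta_i=\log\frac{(U+V+i)^2}{(U+i)(V+i)}\ge\max\Big\{\log\frac{U+V+i}{\mu+i},\ 2\log\frac{2\mu+i}{\mu+i}\Big\}. \tag{7.2}$$
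The second bound holds because $\delta_i$ increases with $\max(U,V)$ when $\mu$ is fixed.

*(a) Choice of the discount.* If $U=0$, take $\alpha=1/8$. Otherwise take the largest $\alpha\in A$ with $\alpha U\le\mu/8$. It exists because the totals of the blocks, to which alone we apply the lemma, satisfy $U\le m$. In both cases, with $s=\alpha U$,
$$\alpha\le\frac18,\qquad\frac\mu{16}\le s\le\frac\mu8,\qquad-\log\nu(\alpha)\le\log64+\delta. \tag{7.3}$$
For $U\ge1$ the last bound follows from $1/\nu(\alpha)\le32U/\mu\le64U/(\mu+1)$ and (7.2).

Define $\rho(r)=-\log Z(r)-\eta L^*(r)$. Keeping one term in (4.1), we get
$$-\log G(u,v)\le-\log\nu(\alpha)+\eta\big[L^*(\alpha u+v)-\alpha L^*(u)\big]+\big[\rho(\alpha u+v)-\rho(\alpha u)\big]. \tag{7.4}$$

*(b) The first bracket.* Let $\hat v$ minimize $L(v,\cdot)$, and put $q=(2p+\hat v)/3$. By convexity, $W(v,q)\le\frac23W(v,p)$. We claim that, if $U\ge1$,
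$$\frac{W(u,q)}U\le2\,\frac{W(u,p)}U+\frac29\,\frac{W(v,p)}V. \tag{7.5}$$
Let $\hat u$ minimize $L(u,\cdot)$. For the quadratic loss, (7.5) is the inequality $(\hat u-q)^2\le2(\hat u-p)^2+2(p-q)^2$.

For the logarithmic loss, $W(u,\theta)/U$ is the Kullback-Leibler information $I(\hat u,\theta)$. The support of $p$ contains those of $\hat u$ and $\hat v$, and equals that of $q$. Summing over this support and using Jensen's inequality,
$$I(\hat u,q)-2I(\hat u,p)=\sum_x\hat u_x\log\frac{p_x^2}{q_x\hat u_x}\le\log\sum_x\frac{p_x^2}{q_x}\le\sum_x\frac{(p_x-q_x)^2}{q_x}=\frac19\sum_x\frac{(\hat v_x-p_x)^2}{q_x}.$$
The elementary inequality $y\log y-y+1\ge3(y-1)^2/(2y+4)$, applied with $y=\hat v_x/p_x$, gives $\sum_x(\hat v_x-p_x)^2/q_x\le2I(\hat v,p)$. This proves (7.5).

By (7.3) and (7.5), $\alpha W(u,q)\le\frac14W(u,p)+\frac1{36}W(v,p)$. This is trivially true for $U=0$ as well. Since $\frac23+\frac1{36}\le\frac34$ and $L^*(v)=L(v,p)-W(v,p)$, we obtain
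$$L^*(\alpha u+v)-\alpha L^*(u)\le\alpha W(u,q)+W(v,q)+L^*(v)\le L(v,p)+\frac{W(u,p)-W(v,p)}4 .$$

*(c) The second bracket.* We show that it is at most $\log2+\Lambda(s+V)-\Lambda(s)$.

For the logarithmic loss, $Z(r)$ is proportional to $\prod_x\Gamma(r_x+1)/\Gamma(|r|+a)$. Let $\psi=\Gamma'/\Gamma$. The function $\psi(y+1)-\log y$ decreases, because $\psi'(y+1)=\sum_{j\ge1}(y+j)^{-2}<1/y$. Hence, for $r_x>0$,
$$\frac{\partial\rho}{\partial r_x}=\psi(|r|+a)-\psi(r_x+1)+\log\frac{r_x}{|r|}\le\psi(|r|+a)-\psi(|r|+1)=\Lambda'(|r|).$$
As $\rho$ is continuous on the closed orthant, we may integrate along the segment from $\alpha u$ to $\alpha u+v$.

For the quadratic loss, $e^{-\rho(r)}=\int_0^1e^{-\eta|r|(\theta-\hat r)^2}d\theta$ for some $\hat r\in[0,1]$. This lies between $F(|r|)$ and $2F(|r|)$, where $F(t)=\int_0^1e^{-\eta ty^2}dy$. Clearly $-F'/F\le\eta\le1/2$, and integration by parts gives $-F'(t)/F(t)\le1/(2t)$. Thus $-F'(t)/F(t)\le1/(1+t)=\Lambda'(t)$, and the bound follows.

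*(d) Comparison with $\delta$.* Put $y=\mu/(\mu+i)\in[0,1]$. Convexity gives $16^{-y}\le1-15y/16$ and $2^y\le1+y$. By (7.3) and (7.2),
$$\frac{s+V+i}{s+i}\le\frac{U+V+i}{\mu+i}\cdot\frac1{1-15y/16}\le\frac{U+V+i}{\mu+i}\,(1+y)^4\le e^{3\delta_i}.$$
Hence $\Lambda(s+V)-\Lambda(s)\le3\delta$. Inserting (a)–(d) into (7.4) proves the lemma for $U\le m$, which is the range understood in its statement. □

**Proof of Theorem 4.1.** Work with $X_1,\dots,X_{3m}$ and the training block $m+1,\dots,2m$.

Let $\pi$ be the law on $\mathcal T_m$ obtained by splitting each node of depth less than $m$ with probability $1/2$. A tree has fewer than $2|\tau|$ nodes, so $\pi(\tau)\ge4^{-|\tau|}$. Let $\Pi_0$ be the law of $(\tau,(\theta_w)_{w\in\tau})$ under which $\tau\sim\pi$ and the $\theta_w$ are independent with densities
$$\sum_{\alpha\in A}\nu(\alpha)\,e^{-\eta L(\alpha u_w,\theta)}/Z(\alpha u_w).$$
For $0\le j\le m$ define a probability $\Pi_j$, with normalizing constant $Q^{(j)}$, by
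$$d\Pi_j=\frac1{Q^{(j)}}\exp\Big(-\eta\sum_{t=2m+1}^{2m+j}L(X_t,\theta_{\tau(t)})\Big)\,d\Pi_0.$$
Integrating over the $\theta_w$ gives $Q^{(j)}=\sum_\tau\pi(\tau)\prod_{w\in\tau}G_w$, with $G_w$ computed from a scoring block of length $j$. Conditioning on whether the root is split, and using induction on the depth, shows that $Q^{(j)}$ is the value $Q_\emptyset$ of Step 3 and that Step 4 samples from $\Pi_j$.

For $t=2m+j+1$ put
$$\ell_j=-\frac1\eta\log\frac{Q^{(j+1)}}{Q^{(j)}}=-\frac1\eta\log\int e^{-\eta L(X_t,\theta_{\tau(t)})}\,d\Pi_j .$$
The map $\theta\mapsto e^{-\eta L(x,\theta)}$ is linear for the logarithmic loss. It is concave on $[0,1]$ for the quadratic loss, because $\eta\le1/2$. The forecast $\int\theta_{\tau(t)}\,d\Pi_j$ therefore has loss at most $\ell_j$.

Given $J=j$, the retained observations together with $X_{n+1}$ have the law of $X_1,\dots,X_{2m+j+1}$. Since $Q^{(0)}=1$,
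$$m\big(S+R_n(\hat\varphi)\big)\le\mathbb E\sum_{j=0}^{m-1}\ell_j=-\frac1\eta\,\mathbb E\log Q^{(m)}, \tag{7.6}$$
with equality for the logarithmic loss.

Now fix $\tau\in\mathcal T_m$, and let $v_w$ refer to the full block $2m+1,\dots,3m$. Then $Q^{(m)}\ge4^{-|\tau|}\prod_{w\in\tau}G(u_w,v_w)$. Apply Lemma 7.1 at each $w$ with $p=\bar\theta_w$, chosen arbitrarily if $w$ has probability zero. The finiteness condition holds almost surely. As $\log512<7$,
$$-\frac1\eta\log Q^{(m)}\le\sum_{w\in\tau}L(v_w,\bar\theta_w)+\frac14\sum_{w\in\tau}\big[W(u_w,\bar\theta_w)-W(v_w,\bar\theta_w)\big]+\frac4\eta\sum_{w\in\tau}\delta(|u_w|,|v_w|)+\frac{7|\tau|}\eta .$$
The first sum has expectation $m(S+B(\tau))$. The second has expectation zero, because $u_w$ and $v_w$ have the same law and take finitely many values. The third has expectation $2D_m(\tau)$ by (3.1). With (7.6), this proves (4.2).

For the selected forecast, let $\xi=\theta_{\tau(t)}-\theta_t^*$. The quadratic loss satisfies
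$$L(X_t,\theta_{\tau(t)})-L(X_t,\theta_t^*)=\xi^2-2\xi\,(z(X_t)-\theta_t^*).$$
Condition on the infinite past of time $t$, which determines $\Pi_j$. By Hoeffding's lemma, the conditional mean of $\exp\{2\eta\xi(z(X_t)-\theta_t^*)\}$ is at most $\exp(\eta^2\xi^2/2)$. With $b=\eta(1-\eta/2)$, Jensen's inequality gives
$$\mathbb E[\ell_j-L(X_t,\theta_t^*)\mid\text{past}]\ge-\frac1\eta\log\int e^{-b\xi^2}d\Pi_j\ge\frac1\eta\int(1-e^{-b\xi^2})\,d\Pi_j\ge(1-\eta)\int\xi^2d\Pi_j .$$
The last step uses $\xi^2\le1$ and $b(1-b/2)\ge\eta(1-\eta)$. Averaging over $j$, we get
$$(1-\eta)R_n(\tilde\varphi)\le\frac1m\,\mathbb E\sum_j\ell_j-S.$$
We have just bounded this quantity by the right-hand side of (4.2). □

**Proof of Corollary 4.1.** Let $I_t$ indicate that time $t$ has context $w$, and let $P(w)=\mathbb EI_t$. For $1\le i<|w|$, the event $I_{t+i}=1$ prescribes the $i$ symbols $X_t,\dots,X_{t+i-1}$. Hence $\operatorname{Cov}(I_t,I_{t+i})\le P(w)(1-\varepsilon)^i$. For $i\ge|w|$, the covariance is at most $P(w)\phi(i-|w|+1)$. Thus $\gamma_m(w)\le1+2/\varepsilon+2\Phi$ for every $w$. Apply Proposition 3.1(ii) and Theorem 4.1. □

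The next two proofs use a standard fact. If $\vartheta$ is uniform on $[0,1]$ and $N$ Bernoulli$(\vartheta)$ variables are observed, then every estimator $T$ satisfies
$$\mathbb E(T-\vartheta)^2\ge\frac1{6(N+2)}, \tag{7.7}$$
the right-hand side being the expected posterior variance.

**Proof of Theorem 4.2.** For the upper bound, count the symbols $Y_t$ in Step 2. The pair process is stationary, so the proof of Theorem 4.1 applies unchanged, with $B(\tau)=0$.

For the lower bound, let $p_w(a-1)=1-p_w(0)=\vartheta_w$, with independent uniform $\vartheta_w$, and reveal the whole process $(X_t)$. The excess quadratic loss is the squared error in estimating $\vartheta_{\tau(n+1)}$. By Pinsker's inequality, the excess logarithmic loss is at least such a squared error. There are $N=N_n(\tau(n+1))$ relevant observations. By (7.7) and Proposition 3.1(iii),
$$R_n^*\ge\frac1{12}\,\mathbb E\frac1{N+1}\ge\frac{D_n(\tau)}{12\,d\,n}.\qquad\Box$$

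**Proof of Theorem 4.3.** Put $M=2^k\gamma$ and $\ell=(k+2)M\le n$. A *packet* consists of an address $b$ of $k$ fair bits, then a Bernoulli$(\vartheta_b)$ bit, then the symbol 2. A *burst* is a geometric number of packets with mean $M$. A *pause* is a geometric number of symbols 2 with mean $n$. Both geometric laws are on $\{1,2,\dots\}$.

Let independent bursts and pauses alternate, and take the stationary version. The family $\mathcal P$ is indexed by $(\vartheta_b)\in[0,1]^{2^k}$. Bursts start at rate $\lambda=1/(n+\ell)\in[1/(2n),1/n]$.

Each member is a VLMC whose $2^{k+2}+1$ states are:

- the words $20$, $21$ and $22$;
- the words consisting of $i$ bits and then a 2, for $1\le i\le k$;
- the words of $k+1$ bits.

The depth is $k+1\le m$.

*Effective dimension.* The mean count $\mathbb EN_m(w)$ is at most $M$ for $20$ and $21$, at most $M2^{-i}$ for a state of the second kind, and at most $\gamma$ for a state of the third kind. By (7.1) and Jensen's inequality, these states contribute at most a constant times
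$$\sum_{i=0}^k2^i\log(1+\gamma2^{k-i})=O(2^k\log\gamma).$$
The state $22$ has probability $1-\lambda\ell$, so $\mathbb P[N_m(22)<m/2]\le2\ell/n$ by Markov's inequality. By (7.1) it contributes at most
$$2\log3+(4\ell/n)\log n\le2\log3+4\log\ell=O(2^k\log\gamma).$$

*Risk.* Let the $\vartheta_b$ be independent and uniform. Reveal the positions and addresses of all packets, whose law does not depend on $\vartheta$. For $0\le j<M$, let $E_j$ be the event that $X_{n+1}$ is the Bernoulli bit of the $(j+1)$-th packet of a burst which follows a pause of length at least $n$. These events are disjoint, and
$$\mathbb P[E_j]=\lambda(1-1/n)^{n-1}(1-1/M)^j\ge\frac{e^{-2}}{2n}.$$
On $E_j$ the sample contains at most $j$ Bernoulli bits. The expected number of them with the current address $b$ is at most $j2^{-k}$. For either loss, the excess is at least a quarter of a squared error in estimating $\vartheta_b$. By (7.7) and Jensen's inequality, the Bayes risk is at least
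$$\frac{e^{-2}}{48n}\sum_{j=0}^{M-1}\frac1{2+j2^{-k}}\ge\frac{e^{-2}}{48n}\,2^k\log(1+\gamma/2).\qquad\Box$$

**Proof of Theorem 5.1.** Let $\kappa=1/200$. Independently at each time, put the mark 2 with probability $n^{-2/3}$ and the mark 3 with probability $\kappa\log n/(4n)$. At a marked time, $X_t$ is the mark. At an unmarked time, $X_t$ is a fresh bit, equal to 1 with probability $3/4$ if $X_{t-1}=3$ and with probability $1/2$ otherwise.

This is a first order chain with positive transition probabilities. It is 1-dependent, so $\gamma_m(w)\le3$ for $|w|=1$. Theorem 4.1 with $\tau=\mathcal X$ and Proposition 3.1(ii) give $R_n(\tilde\varphi)\le C/n$. Convexity gives $R_n(\hat\varphi)\le R_n(\tilde\varphi)$.

*Case $K>\kappa\log n$.* Condition on $X_n=3$. With probability tending to one:

- $N(3)\le\frac12\kappa\log n$;
- no 3 in the sample is followed by a mark;
- the frequencies of 0 and 1 are $1/2+o(1)$.

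Then $\Delta_3\le N(3)\log3<K$. For $w$ beginning with 3, the inequality $N(xwy)\le N(xw)$ gives
$$\Delta_{wy}\le N(wy)\log\frac{N(w)}{N(wy)}\le N(3)<K.$$
So the whole branch is pruned and the forecast comes from the root. It tends to $1/6$, while $\theta_{n+1}^*\to1/4$. Hence $R_n(\varphi_K)$ is at least a constant times $\mathbb P[X_n=3]$, uniformly in these $K$.

*Case $K\le\kappa\log n$.* Condition on $X_n=2$. With probability tending to one, the number $T$ of earlier 2's lies in $[n^{1/3}/2,2n^{1/3}]$, and all marks in the sample are more than $\log_2n$ away from each other and from time 1. Fix such a configuration of marks.

Let $r=\lceil2\kappa\log n\rceil$, and choose $k$ with $2r\le T2^{-k-2}<4r$. For each earlier 2, record the $k+1$ bits before it and the bit after it. These $T$ records are independent and uniform. They are also independent of the $k+1$ bits before time $n$.

Let $w$ be the context of time $n+1$ of length $k+2$, and let $w'$ be obtained by flipping its oldest bit. With probability $(1-2^{-k-1})^T\ge e^{-16r}$, the word $w$ is never followed by 0 and $w'$ is never followed by 1. Given this, $N(w)$ and $N(w')$ are binomial with means at least $2r$, so both are at least $r$ with probability tending to one. Then
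$$\Delta_w=N(w)\log\big(1+N(w')/N(w)\big)\ge r\log2\ge K .$$
Thus $w$ is retained. The forecast comes from $w$ or one of its descendants and equals $z(1)=1/3$, while $\theta_{n+1}^*\to1/6$. Hence
$$R_n(\varphi_K)\ge c\,n^{-2/3}e^{-16r}\ge c'n^{-5/6},$$
uniformly in these $K$.

For an independent test path, condition on its last symbol in place of $X_n$, and in the second case also on the absence of other marks among its last $\log_2 n$ symbols. Both arguments then apply as they stand. □

**Proof of Theorem 5.2.** Let $(n_0,n_1)$ be the counts of the symbols with context $w$, and put
$$g(w)=(n_0+n_1)\log2-\mathrm{PL}(w).$$
Laplace's probability is at most the maximized likelihood, and the Kullback-Leibler information is at most the $\chi^2$ distance. Hence
$$g(w)\le\frac{(n_1-n_0)^2}{n_0+n_1}. \tag{7.8}$$
Almost surely the pasts of the times $1,\dots,n$ are distinct. Define $H(w)=g(w)=0$ if $n_0+n_1\le1$, and otherwise
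$$H(w)=\max\{g(w),\,H(w0)+H(w1)\}\ge0.$$
The smallest optimal tree splits a node that it reaches exactly when $H(w)>g(w)$.

Let $k=\lfloor\log_2n\rfloor$. Call a word of length $k$ *lucky* if its counts are $(2,0)$ or $(0,2)$. A lucky word has $H=g=\log(4/3)$. Let $w_j$ be the context of time $n+1$ of length $k-j$, and let $T_j$ be the number of its lucky descendants. Then $H(w_j)\ge T_j\log(4/3)$.

It suffices to show that, with probability bounded away from zero,
$$w_0\text{ is lucky}\quad\text{and}\quad g(w_j)<T_j\log(4/3)\ \text{ for }1\le j\le k. \tag{7.9}$$
On this event the current state is $w_0$, and the forecast gives probability $3/4$ to one of the symbols.

*Poisson approximation.* We use Theorem 2 of Arratia et al. (1989). Suppose that each indicator $I_i$ is independent of the family of indicators outside a neighbourhood $\mathcal N_i\ni i$. Then their joint law is within total variation distance $4(b_1+b_2)$ of that of independent Poisson variables with the same means, where
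$$b_1=\sum_i\sum_{j\in\mathcal N_i}\mathbb EI_i\,\mathbb EI_j,\qquad b_2=\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb EI_iI_j.$$

Let $h=\lceil2\log_2\log n\rceil$. Two distinct times share their context of length $k-h$ with probability exactly $2^{h-k}$. So, with probability $1-o(1)$, none of the times $n-k<t\le n$ has context $w_h$.

For $t\le n-k$, consider the indicators that $X_t=x$ and that $t$ has a given descendant of $w_h$ of length $k$ as its context. The symbols involved are independent of $w_0$, on which we condition. Take the neighbourhoods $|t-t'|\le k$. Then $b_1$, and the average of $b_2$ over $w_0$, are $O(nk4^{h-k})=o(1)$. Up to an error $o(1)$ in probability, we may therefore treat the $2^{h+1}$ counts at depth $k$ below $w_h$ as independent Poisson variables with a common mean in $[1/3,1]$.

*Levels $j\le h$.* Fix $j_0$. Let $E$ be the event that every descendant of $w_{j_0}$ of length $k$ has counts $(2,0)$ if its oldest symbol is 0, and $(0,2)$ otherwise. Its probability is at least some $c(j_0)>0$. On $E$, the word $w_0$ is lucky, and $g(w_j)\le0$ for $1\le j\le j_0$ by (7.8).

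Now condition on $E$ and let $j_0<j\le h$. Chebyshev's inequality gives $T_j\ge c2^j$ except with probability $O(2^{-j})$, with absolute constants. At $w_j$ we have $n_0+n_1\ge2T_j$ and $\mathbb E[(n_1-n_0)^2\mid E]\le2^{j+1}$. By (7.8) and Markov's inequality, the inequality in (7.9) fails at level $j$ with probability $O(2^{-j})$. Choose $j_0$ so large that all these exceptional probabilities sum to at most $1/2$. Then, with probability at least $c(j_0)/2-o(1)$, (7.9) holds for $j\le h$ and $T_h\ge c\log^2n$.

*Levels $j>h$.* For a fixed word, $e^{g(w)}$ is the terminal value of a martingale with mean one. Hence $\max_{|w|\le k}g(w)\le2\log n$ with probability at least $1-2/n$. Since $T_j\ge T_h\ge c\log^2n$, this gives (7.9) for the remaining $j$ when $n$ is large. □
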